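# Jacobian Sampling in Second-Order Methods for Variational Inequalities: High-Order Rates without High-Order Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods solve a monotone variational inequality with a Lipschitz $(p-1)$-th derivative in $O(\varepsilon^{-2/(3p-1)})$ steps. Each step uses all derivatives up to that order and solves a nonlinear subproblem. We show that Jacobians at random points can replace all higher derivatives, at a cost sublinear in the dimension $d$. For every fixed $p$ and $\gamma>0$, our method uses $\tilde O(d^{1/3+\gamma}\varepsilon^{-2/(3p-1)})$ evaluations of the operator and its Jacobian, and all its subproblems are affine. For monotone polynomial operators of fixed degree, $d^{1/3+\gamma}\operatorname{polylog}(1/\varepsilon)$ evaluations suffice. Deterministic methods need $\Omega(d)$ evaluations already for cubic operators. The analysis rests on a Korn-type inequality for monotone polynomials and on a concentration property of their Jacobians.

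## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be a closed convex set of diameter $D\in(0,\infty)$, and let $F:\mathbb R^d\to\mathbb R^d$. We study the variational inequality (VI) of finding $x^*\in\mathcal X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X .$$

**Assumption 1.1.** $F$ is monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^d$.

**Assumption 1.2.** For an integer $p\ge2$, the derivative $\nabla^{p-1}F$ is $L_{p-1}$-Lipschitz on $\mathbb R^d$ in the operator norm.

The value $L_{p-1}=0$ is allowed and describes polynomial operators. Both assumptions are global because our method queries points outside $\mathcal X$.

**Second-order and high-order methods.** With exact derivatives up to order $p-1$, the methods of [2, 13] take $O(\varepsilon^{-2/(p+1)})$ steps. Anchored methods [11, 19, 20] reduce this to $\tilde O(\varepsilon^{-2/(3p-1)})$, which is optimal up to logarithms in high dimension. For large $p$, a single step is a hard problem in itself. If $F$ is a polynomial of degree below $p$, its Taylor model is $F$.

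**Inexact and missing derivatives.** Agafonov et al. [1] allow an error $\delta_i$ in the $i$-th derivative. After $T$ steps they obtain the gap
$$O\Big(\sum_{i=1}^{p-1}\frac{\delta_iD^{i+1}}{T^{(i+1)/2}}+\frac{L_{p-1}D^{p+1}}{T^{(p+1)/2}}\Big).$$
In this bound, omitting one derivative cancels the benefit of all smoothness above it. For $p=3$ the loss is avoidable: Jacobians alone give $\tilde O(\varepsilon^{-1/4})$ for monotone equations [4, 18], in analogy with superfast minimization [16]. That guarantee does not improve for $p>3$. Cutting-plane schemes [14] converge linearly, but their number of calls is at best of order $d$. Two questions remain:

> *Can a second-order method profit from smoothness of every order?*
>
> *Can a monotone polynomial VI be solved to high accuracy with far fewer than $d$ Jacobians?*

We answer both affirmatively.

**Optimality measure.** As in [1], we use
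$$\mathrm{GAP}(\hat x)=\sup_{x\in\mathcal X}\langle F(x),\hat x-x\rangle,\qquad \mathrm{RES}(\hat x)=\sup_{x\in\mathcal X}\langle F(\hat x),\hat x-x\rangle .$$
Monotonicity gives $\mathrm{GAP}\le\mathrm{RES}$. Our main upper bound is for RES, and our lower bound is for GAP.

**Contributions.**

1. We give a randomized method, VISJ (**V**ariational **I**nequalities with **S**ampled **J**acobians). For fixed $p$ and $\gamma>0$, it reaches $\mathrm{RES}\le\varepsilon$ with
$$\tilde O\Big(d^{1/3+\gamma}\Big[1+\frac{\delta D^2}{\varepsilon}+\Big(\frac{L_{p-1}D^{p+1}}{\varepsilon}\Big)^{\frac{2}{3p-1}}\Big]\Big)$$
operator values, $\delta$-inexact Jacobians and affine subproblems (Theorem 5.1). No higher derivative is used.
2. For polynomial operators and exact Jacobians, this is $d^{1/3+\gamma}\operatorname{polylog}(1/\varepsilon)$. We know of no earlier bound of this kind for operators without a potential.
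3. We prove that the symmetric part of the Jacobian of a monotone polynomial, at a Gaussian point, is rarely much larger in norm than its mean (Lemma 3.1). This lets us learn a suitable metric from few samples (Theorem 3.3).
4. We show that randomization is necessary for these bounds (Theorem 6.1).

**Comparison with the closest work.** Take $\delta=0$ and $d=\varepsilon^{-1/4}$. The bounds of [4, 18] and of cutting planes are then both about $\varepsilon^{-1/4}$. Ours is about $\varepsilon^{-1/12-2/(3p-1)}$, which is smaller for every $p\ge5$.

The exponent $1/3$ is known from $\ell_s$ regression, which takes $\tilde O(d^{(s-2)/(3s-2)})$ linear solves [9]. That result and the quartic preconditioner of [8] use Lewis weights [7] of an explicitly given sum. Our operator is a black box and need not be a gradient. We borrow two ideas from this literature: a metric defined by a self-consistency condition, and enlargement of the metric during the run, as in width reduction [3, 6]. Our path-following scheme is a variable-metric form of the anchoring and prediction mechanism of [11, 19, 20].

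## 2 Preliminaries

**Notation.** We write $M[h]=\langle Mh,h\rangle=\|h\|_M^2$ and $\operatorname{sym}M=(M+M^\top)/2$. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $N_{\mathcal X}$ is the normal cone. For a monotone operator $G$, put
$$H(x)=\operatorname{sym}\nabla G(x),\qquad S(x,y)=\langle G(x)-G(y),x-y\rangle,\qquad S_x(h)=S(x,x+h).$$
We write $H_G$ when the operator must be named.

**Oracle feedback.** A call at $x\in\mathbb R^d$ returns $F(x)$ and a matrix $J(x)$.

**Assumption 2.1.** $J$ is measurable and $\|J(x)-\nabla F(x)\|\le\delta$ for all $x$.

An *affine subproblem* is a VI over $\mathcal X$ with a known, strongly monotone affine operator. These are solved exactly, and arithmetic is exact. We fix $x_0\in\mathcal X$. We call $\ell>0$ a *scale* of $G$ if $\|G(x_0)\|\le\ell D$ and $\|\nabla G(x)\|\le\ell$ whenever $\|x-x_0\|\le D$. Scales enter our bounds only through logarithms.

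**Nearly polynomial operators.** The following class contains all monotone polynomials, as well as the auxiliary operators of Section 5.

**Definition 2.2.** A $C^1$ operator $G$ is *$(q,c)$-nearly polynomial* if there is a monotone polynomial operator $P$ of degree at most $q$ such that, for all $x,u,v$,
$$H_P(x)\preceq cH_G(x),\qquad |\langle(\nabla G(x)-\nabla P(x))u,v\rangle|\le c\big(H_P(x)[u]+H_P(x)[v]\big).$$
Such an operator always comes with a measurable Jacobian oracle $J$ satisfying
$$|\langle(J(x)-\nabla G(x))u,v\rangle|\le\tfrac14\big(H_G(x)[u]+H_G(x)[v]\big).\tag{1}$$

Thus $H_G$, $H_P$ and $\operatorname{sym}J$ agree up to constant factors in the semidefinite order. The class is closed under sums, positive multiples and substitutions $G\mapsto U^\top G(x+U\,\cdot)$. The letter $C$ denotes constants depending only on $q$ and $c$, with further dependence shown by subscripts.

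The next lemma says that the scalar function $S$ controls the whole variation of the Jacobian, including its skew part. In this respect it resembles Korn's inequality.

**Lemma 2.3.** *Let $G$ be nearly polynomial, and let $\Omega(x)=J(x)-\operatorname{sym}J(x)$. For all $x,u,v,w$ and $t\in\mathbb R$,*
$$|\langle(\nabla G(x+u)-\Omega(x))v,w\rangle|\le C\big(S_x(u)+S_x(v)+S_x(w)\big),\tag{2}$$
$$H(x+u)[v]+S_x(u+v)+S_{x+u}(v)\le C\big(S_x(u)+S_x(v)\big),\tag{3}$$
$$S_x(tu)\le C(1+|t|)^{q+1}S_x(u).\tag{4}$$

In particular, $S(x,z)\le C(S(x,y)+S(y,z))$.

For $\xi\sim\mathcal N(0,\Sigma)$, define $\psi_x(\Sigma)=\mathbb E\,S_x(\xi)$. Then
$$\psi_x(\Sigma)=\operatorname{tr}\big(\Sigma\,\mathbb EH(x+\xi)\big),\qquad \psi_x(\Sigma')\le C_a\psi_x(\Sigma)\ \text{ if }\Sigma'\preceq a\Sigma.\tag{5}$$
The identity is Gaussian integration by parts. For the inequality, take independent Gaussians $\xi',\xi''$ with covariances $\Sigma'$ and $a\Sigma-\Sigma'$. Then apply (3) and (4) to $\xi'=\frac12(\xi'+\xi'')+\frac12(\xi'-\xi'')$.

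## 3 Jacobian sampling

In this section $G$ is nearly polynomial, and $\bar H(\Sigma)=\mathbb EH(\xi)$ for $\xi\sim\mathcal N(0,\Sigma)$. We seek a metric $M$ with $\bar H(M^{-1})\preceq CM$.

**Concentration.** The mean of a positive semidefinite matrix polynomial can take $d$ samples to estimate, as $\xi\xi^\top$ shows. Jacobians of monotone operators behave much better.

**Lemma 3.1.** *For $\xi\sim\mathcal N(0,I)$ and every odd $s\ge3$,*
$$\big(\mathbb E\operatorname{tr}H(\xi)^s\big)^{1/s}\le C_s\,d^{1/s}\log^{qs}(2d)\,\|\bar H(I)\| .$$

**Shrinking the covariance.** The map $\bar H$ need not be monotone in $\Sigma$. Reducing the covariance in some directions may therefore create large eigenvalues in others. The next lemma limits this effect.

**Lemma 3.2.** *Let $\Delta_1,\dots,\Delta_n\succeq0$ have ranges in a subspace $V$, and let $\sum_j\Delta_j\preceq I$. Then*
$$\sum_{j=1}^n\operatorname{tr}\Big(\Delta_j\,\bar H\Big(I-\sum_{i<j}\Delta_i\Big)\Big)\le C\log^q(2n)\operatorname{tr}\big(\Pi_V\bar H(I)\big).$$

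Algorithm 1 repeatedly halves the covariance on the top eigenspace of a sampled Jacobian. Its thresholds rise slowly, so that Lemma 3.2 bounds the number of rounds.

> **Algorithm 1** (Round)
>
> **Input:** $G$, a bound $\Lambda$ and an integer $k$.
>
> **Initialization:** $K=\Lambda^{1/k}$, $\nu=\Lambda^{1/k^2}$, $\Gamma=C_0\log^q\Lambda$ with $C_0$ a large constant, $\lambda_{l,i}=K^{l-2}\Gamma^i$, $M=I$, and $i_1=\dots=i_k=1$.
>
> 1. Draw $N=\lceil K^6\rceil$ independent points $\xi_n\sim\mathcal N(0,M^{-1})$. Set
> $$\hat A=M^{-1/2}\Big(\frac1N\sum_{n=1}^N\sum_{t=1}^q\operatorname{sym}J(t\xi_n)\Big)M^{-1/2}.$$
> Let $m(\lambda)$ be the sum of the eigenvalues of $\hat A$ that exceed $\lambda$.
> 2. If $\|\hat A\|\le1$, **output** $M$. Otherwise define the *level* $l$ by $K^{l-1}<\|\hat A\|\le K^l$.
> 3. Reset $i_{l'}=1$ for all $l'>l$. While $m(\lambda_{l,i_l})\le\Lambda\nu^{-i_l}$, increase $i_l$ by one.
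> 4. Let $\Pi$ project onto the eigenvectors of $\hat A$ with eigenvalues above $\lambda_{l,i_l}$. Set $M\leftarrow M^{1/2}(I+\Pi)M^{1/2}$ and return to Step 1.

**Theorem 3.3.** *Fix $\gamma\in(0,1)$. Let $B\succ0$, $\tau,\theta>0$ and $\Lambda\ge d$ satisfy $\psi_x(\tau B^{-1})\le\Lambda\theta\tau$. Put $\kappa=C_\gamma\Lambda^\gamma$. After a change of variables, Algorithm 1 uses at most $\kappa$ oracle calls and returns $B^+\succeq B$. With probability at least $1-1/\Lambda$,*
$$S_x(v)\le C\theta\tau\ \text{ whenever }B^+[v]\le\tau,\qquad \psi_x\big(\tau(B^+)^{-1}\big)\le Cd\theta\tau,\tag{6}$$
$$(B^+-B)[h]\le\frac\kappa\theta\big(\psi_x(\tau B^{-1})+S_x(h)\big)\quad\text{for all }h.\tag{7}$$

We denote this operation by $\mathrm{Round}(\theta)$. Property (6) makes $G$ well conditioned near $x$. Property (7) limits the growth of the distance to the unknown solution.

## 4 VISJ algorithm

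**The regularization path.** For now, $G$ is any continuous monotone operator, and $x^*$ solves its VI over $\mathcal X$. A *pair* $(x,g)$ consists of $x\in\mathcal X$ and $g\in G(x)+N_{\mathcal X}(x)$. Fix an integer $T\ge2$. The method maintains a pair, a number $\tau>0$, and a nonnegative quadratic function $\Phi$ with Hessian $B\succ0$. Put
$$r=g+\tfrac1T\nabla\Phi(x),\qquad \|\cdot\|_*=\|\cdot\|_{B^{-1}} .$$
The invariants are
$$\|r\|_*^2\le2T\tau,\qquad \Phi(x^*)\le T^3\tau.\tag{8}$$

**The subproblem.** For $\eta\in[\frac1{3T},1]$, define the proximal point $x_\eta$ and its prediction $\hat x_\eta$ by
$$0\in G(x_\eta)+N_{\mathcal X}(x_\eta)+\tfrac1T\nabla\Phi(x_\eta)+\tfrac1\eta B(x_\eta-x),\qquad \hat x_\eta=x-\eta B^{-1}r .$$
Call $\eta$ *admissible* if $\|x_\eta-\hat x_\eta\|_B^2\le\tau$ and $S(x,x_\eta)\le\tau$. A *local solver* takes $\eta$ and returns a pair $(x',g')$. If $\eta$ is admissible, the vector $r'=g'+\nabla\Phi(x')/T$ must satisfy
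$$\big\|r'+\tfrac1\eta B(x'-x)\big\|_*\le\tfrac1{40}\sqrt{\tau/T}.\tag{9}$$

**Lemma 4.1.** *If $2T\tau<\|r\|_*^2\le3T\tau$, then $O(\log T)$ calls to a local solver give a pair with $\|r'\|_*^2\le\|r\|_*^2-\tau/2$.*

> **Algorithm 2** (one iteration of VISJ), with $\alpha=1/(24T)$
>
> 1. Set $\Phi\leftarrow(1-\alpha)\Phi$. Multiply $\tau$ by a prescribed factor in $[1-\alpha,1)$.
> 2. Choose $B^+\succeq B$ and set $\Phi\leftarrow\Phi+\frac12(B^+-B)[\,\cdot-x]$.
> 3. If $\|r\|_*^2>2T\tau$, replace $(x,g)$ by the pair from Lemma 4.1.

**Lemma 4.2.** *If (8) holds before an iteration, then $S(x,x^*)\le2T^2\tau$ at that time, and the first inequality in (8) holds after the iteration.*

**Convergence for nearly polynomial operators.** Here Step 1 uses the factor $1-\alpha/2$, and Step 2 calls $\mathrm{Round}(\theta)$. In iterations $0,96T,192T,\dots$, this call is preceded by a *coarse* call $\mathrm{Round}(\theta/T)$. The parameters and the local solver are given in Appendix D.

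The exponent $1/3$ arises as follows. An iteration can afford to add about $T^2\tau$ to $\Phi(x^*)$. By (7), this requires $\psi_x(\tau B^{-1})=O(T^2\tau)$. By (6), the coarse calls provide this once $T^3\ge Cd\theta$.

**Theorem 4.3.** *Let $G$ be nearly polynomial with scale $\ell$, and let $\gamma\in(0,1)$. With probability at least $1/2$, VISJ returns $x\in\mathcal X$ with $S(x,x^*)\le\varepsilon$. The number of oracle calls and affine subproblems is at most*
$$C_\gamma\,d^{1/3+\gamma}\log^{1+\gamma}\big(e+\ell D^2/\varepsilon\big).$$

## 5 High-order generalization

For a smooth operator $F$, we run Algorithm 2 with a Euclidean regularizer and skip Step 2. Each proximal problem then agrees, near the prediction, with a nearly polynomial one. Theorem 4.3 supplies the local solver. This gives our main result.

**Theorem 5.1.** *Let Assumptions 1.1, 1.2 and 2.1 hold, and let $\ell$ be a scale of $F$. For $\varepsilon>0$ and $\beta,\gamma\in(0,1)$, put*
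$$T=\Big\lceil2+\frac{12\delta D^2}{\varepsilon}+\Big(\frac{12L_{p-1}D^{p+1}}{\varepsilon}\Big)^{\frac2{3p-1}}\Big\rceil .$$
*With probability at least $1-\beta$, the two-level method returns $\hat x\in\mathcal X$ with $\mathrm{RES}(\hat x)\le\varepsilon$. The number of oracle calls and affine subproblems is at most*
$$C_{p,\gamma}\;d^{1/3+\gamma}\;T\,\log^5\Big(T+\frac{\ell D^2}{\varepsilon}+\frac1\beta\Big).$$

For a monotone polynomial of degree below $p$ with exact Jacobians, $T=2$.

## 6 The lower bound

The classical quartic chain of [5, 15] shows that no deterministic method has the same guarantee.

**Theorem 6.1.** *Let $d\ge2n$, let $\mathcal X$ be the unit ball, and let $x_0=0$. Suppose a deterministic method makes fewer than $n$ exact queries to $(F,\nabla F,\nabla^2F)$. Then for some monotone cubic operator of scale $108$, its output $\hat x\in\mathcal X$ has $\mathrm{GAP}(\hat x)\ge n^{-5}/16$.*

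At accuracy $\varepsilon=d^{-5}$, deterministic methods thus need $\lfloor d/2\rfloor$ calls on cubic operators. VISJ needs $\tilde O(d^{1/3+\gamma})$.

## 7 Conclusion

A second-order oracle can exploit smoothness of any fixed order. Compared with optimal tensor methods, the number of calls grows by a factor $d^{1/3+\gamma}$ and logarithms, while every subproblem becomes affine. The result is theoretical: its constants depend on $p$ and $\gamma$, and one of them comes from a compactness argument. We do not know whether the exponent $1/3$ is optimal. It is also open whether the dimension factor can be removed from the term $\delta D^2/\varepsilon$, and whether monotonicity on $\mathcal X$ alone suffices.

## A Proof of Lemma 2.3

**A cone in three dimensions.** Let $\mathcal C$ consist of the monotone polynomial maps $R:\mathbb R^3\to\mathbb R^3$ of degree at most $q$ with $R(0)=0$ and $\nabla R(0)$ symmetric. This is a closed cone in a finite-dimensional space. The linear functional $\sigma(R)=\sum_iR_i(e_i)$ is nonnegative on $\mathcal C$. We claim that it vanishes only at $R=0$.

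Suppose $\sigma(R)=0$. The polynomial $t\mapsto R_i(te_i)$ is nondecreasing and vanishes at $0$ and $1$, so it is identically zero. Monotonicity between $z$ and $te_i$ then gives
$$\langle R(z),z\rangle-tR_i(z)-\langle R(te_i),z\rangle\ge0\quad\text{for all }t\in\mathbb R.\tag{10}$$
Apply this to $z$ and to $-z$. The polynomial $t\mapsto\langle R(te_i),z\rangle$ lies between two affine functions, so it equals $t\langle Ae_i,z\rangle$, where $A=\nabla R(0)$. The left side of (10) is now affine in $t$, and its slope must vanish. Hence $R(z)=-A^\top z$ and $A=-A^\top$. Since $A$ is symmetric, $R=0$.

By compactness of the unit sphere of $\mathcal C$, every coefficient of every $R\in\mathcal C$ is at most $C\sigma(R)$ in absolute value.

**Polynomial operators.** First let $G=P$ and $J=\nabla P$. With $U=[u,v,w]$, put
$$R(a)=U^\top\big(P(x+Ua)-P(x)-\Omega(x)Ua\big).$$
Then $R\in\mathcal C$ and $\sigma(R)=S_x(u)+S_x(v)+S_x(w)$. The left side of (2) is $|\partial_2R_3(e_1)|$. For (3), take $w=0$. The three terms on its left are
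$$\partial_2R_2(e_1),\qquad \langle R(e_1+e_2),e_1+e_2\rangle,\qquad R_2(e_1+e_2)-R_2(e_1).$$
For (4), take $v=w=0$ and note that $S_x(tu)=tR_1(te_1)$. The coefficient bound proves all three inequalities.

**The general case.** Since $S_x(h)=\int_0^1H(x+th)[h]\,dt$, the functions $S$ of $G$ and of $P$ agree up to constants. This gives (3) and (4). By Definition 2.2, the left sides of (2) for $G$ and for $P$ differ by at most
$$C\sum_{y\in\{x,\,x+u\}}\big(H_P(y)[v]+H_P(y)[w]\big),$$
which (3) bounds as required. ∎

## B Proofs of Lemmas 3.1, 3.2

Both statements change only by constants when $H_G$ is replaced by $H_P$. We therefore assume that $G$ is a polynomial.

### B.1 Proof of Lemma 3.1

The proof is a decoupling argument. We bound $\mathbb EH(\xi)[w(\xi)]$ for increasingly general fields $w$.

**Step 1: linear fields.** We claim that for every matrix $Z$,
$$\mathbb EH(\xi)[Z\xi]\le C\log(2d)\operatorname{tr}\Big(\bar H(I)\big(ZZ^\top+Z^\top Z+\tfrac1d\|Z\|_F^2I\big)\Big).\tag{11}$$
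The symmetric and skew parts of $Z$ satisfy $Z_s^\top Z_s+Z_a^\top Z_a=\frac12(ZZ^\top+Z^\top Z)$. Since $H\succeq0$, it suffices to treat a nonzero $Z$ that is symmetric or skew.

Put $l_0=\lceil\log_2d\rceil$ and $\beta_l=2^{-l}\|Z\|$. For $0\le l<l_0$, let $\Pi_l$ be the spectral projector of $Z^\top Z$ for the singular values in $(\beta_l/2,\beta_l]$. Let $\Pi_{l_0}$ project onto the remaining space. These projectors commute with $Z$.

The vector $u_l=Z\Pi_l\xi/\beta_l$ is Gaussian with covariance at most $\Pi_l$. It is independent of $y=\xi-\Pi_l\xi$. By (3) and (5),
$$\mathbb EH(\xi)[u_l]\le C\,\mathbb E\big(S_y(\Pi_l\xi)+S_y(u_l)\big)\le C\,\mathbb E\psi_y(\Pi_l)=C\operatorname{tr}(\Pi_l\bar H(I)).$$
Moreover,
$$H(\xi)[Z\xi]\le(l_0+1)\sum_l\beta_l^2H(\xi)[u_l],\qquad \sum_l\beta_l^2\Pi_l\preceq4Z^\top Z+\tfrac1d\|Z\|_F^2I.$$
Together these give (11).

**Step 2: multilinear fields.** Write $\xi=m^{-1/2}(\xi_1+\dots+\xi_m)$ with independent standard Gaussians $\xi_i$. We claim that every $j$-linear map $W$ with $j\le m$ satisfies
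$$\mathbb EH(\xi)[W(\xi_1,\dots,\xi_j)]\le(C\log 2d)^j\,\|\bar H(I)\|\,\|W\|_F^2.\tag{12}$$
The case $j=0$ is immediate. For the induction step, condition on all variables except $\xi_j$, and write $\xi=y+\xi_j/\sqrt m$. Apply (11) to the monotone polynomial $z\mapsto\sqrt m\,G(y+z/\sqrt m)$ and to $Z=W(\xi_1,\dots,\xi_{j-1},\cdot)$. After removing the conditioning, the left side of (12) is at most
$$C\log(2d)\sum_\iota\mathbb EH(\xi)[W_\iota(\xi_1,\dots,\xi_{j-1})].$$
Here $W_\iota$ runs over the columns of $Z$, the rows of $Z$, and the vectors $d^{-1/2}Z_{ab}e_i$ for all $a,b,i$. These maps are $(j-1)$-linear, and $\sum_\iota\|W_\iota\|_F^2=3\|W\|_F^2$. This proves (12).

**Step 3: polynomial fields.** Let $w$ be a polynomial map of degree at most $m$. Its Hermite expansion [10] can be written as
$$w(\xi)=\sum_{j=0}^m\mathbb E\big[W_j(\xi_1,\dots,\xi_j)\mid\xi\big],\qquad W_j=\frac{m^{j/2}}{j!}\,\mathbb E\nabla^jw(\xi).$$
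Orthogonality of the expansion gives $\sum_j\|W_j\|_F^2\le C_m\mathbb E\|w(\xi)\|^2$. Jensen's inequality and (12) yield
$$\mathbb EH(\xi)[w(\xi)]\le C_m\log^m(2d)\,\|\bar H(I)\|\,\mathbb E\|w(\xi)\|^2 .$$

Take $w=H^{(s-1)/2}e_i$ and $m=qs$, and sum over $i$. With $\mu_j=\mathbb E\operatorname{tr}H(\xi)^j$, we obtain
$$\mu_s\le C_s\log^{qs}(2d)\,\|\bar H(I)\|\,\mu_{s-1}.$$
Hölder's inequality gives $\mu_{s-1}\le d^{1/s}\mu_s^{(s-1)/s}$, and the lemma follows. ∎

### B.2 Proof of Lemma 3.2

Put $b=\operatorname{tr}(\Pi_V\bar H(I))$. For $t\in[0,1]^n$, let
$$a_j(t)=\operatorname{tr}\Big(\Delta_j\bar H\Big(I-\sum_it_i\Delta_i\Big)\Big)\ge0 .$$
Gaussian moments are polynomials in the covariance, so $a=(a_j)_j$ is a polynomial map of degree at most $q$.

Take independent Gaussians $y,u,v$ with covariances $I-\Pi_V$, $\Pi_V-\sum_it_i\Delta_i$ and $\Pi_V$. Since $\sum_j\Delta_j\preceq\Pi_V$, (3) and (5) give
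$$\|a(t)\|_1\le\mathbb EH(y+u)[v]\le C\,\mathbb E\psi_y(\Pi_V)=Cb .$$
Expand $a(\frac12\mathbf 1+z)=\sum_{m\le q}A_m(z,\dots,z)$ with symmetric $m$-linear maps $A_m$. Interpolation along lines through $\frac12\mathbf 1$, followed by polarization, gives
$$\|A_m(z_1,\dots,z_m)\|_1\le Cb\prod_i\|z_i\|_\infty .$$

We must evaluate $a_j$ at $z^{(j)}$, where $z_i^{(j)}=\mathbf 1\{i<j\}-\frac12$. For this we use the logarithmic cost of triangular truncation (cf. [12]).

The set $\{(i,j):i<j\}$ splits into $\lceil\log_2n\rceil$ dyadic scales. At each scale, $i$ lies in the left half and $j$ in the right half of a common block. Give the blocks independent random signs. Let $\phi_i$ be the sign of the block of $i$ on left halves, and zero otherwise. Define $\chi_j$ in the same way on right halves. The indicator of this scale is then $\mathbb E\phi_i\chi_j$.

Choosing one scale or the constant term at random, we obtain a representation $z_i^{(j)}=\mathbb E\phi_i\chi_j$ with $\|\phi\|_\infty\le1$ and $\|\chi\|_\infty\le C\log 2n$. With $m$ independent copies of $(\phi,\chi)$,
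$$\sum_j\big|A_m(z^{(j)},\dots,z^{(j)})_j\big|\le(C\log2n)^m\,\mathbb E\|A_m(\phi^1,\dots,\phi^m)\|_1\le Cb\log^q(2n).$$
Summing over $m$ completes the proof. ∎

## C Proof of Theorem 3.3

**Normalization.** Let $\Sigma=\tau B^{-1}$. Apply Algorithm 1 to $z\mapsto(\theta\tau)^{-1}\Sigma^{1/2}G(x+\Sigma^{1/2}z)$, and return $B^+=B^{1/2}MB^{1/2}$. This reduces the proof to $x=0$, $B=I$ and $\tau=\theta=1$.

Put $\tilde G(z)=\sum_{t=1}^qG(tz)/t$ and $Y(z)=\sum_{t=1}^q\operatorname{sym}J(tz)$. The operator $\tilde G$ is nearly polynomial, and $\frac12H_{\tilde G}\preceq Y\preceq\frac32H_{\tilde G}$. Hence Lemmas 3.1 and 3.2 hold for $Y$.

In round $j$, let $A_j$ be the conditional mean of $\hat A_j$ given the past. Since $M_j\succeq I$, (5) gives $\operatorname{tr}A_j\le C\psi_0(I)$. Take $k=\lceil8/\gamma\rceil$. After multiplying $\Lambda$ by a large constant $C_\gamma$, we may assume
$$\operatorname{tr}A_j\le\Lambda/2,\qquad \Gamma^{k^2}\le K,\qquad (2k^2\Gamma)^k\le K.$$
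The algorithm is cut off after $K^2$ rounds, or if a level exceeds $k$. It therefore makes at most $2qK^8\le2q\Lambda^\gamma$ calls.

**The good event.** We use two standard facts, valid for $s\ge2$.

- The Schatten class $S_s$ has type 2 [17]. Consequently, i.i.d. random matrices satisfy
$$\mathbb E\Big\|\frac1N\sum_nX_n-\mathbb EX_1\Big\|_{S_s}^s\le C_sN^{-s/2}\,\mathbb E\|X_1\|_{S_s}^s.$$
- A Gaussian polynomial $f$ of degree at most $q+1$ satisfies $\mathbb E|f|^s\le C_s(\mathbb E|f|)^s$ [10].

Fix an odd $s\ge5k$. We require, in each round and for each sample,
$$\|\hat A_j-A_j\|\le\frac{\|A_j\|}{8K^2},\qquad S_0(\xi_n)\le K\psi_0(I).\tag{13}$$
By Lemma 3.1 and Markov's inequality, the first requirement fails with probability at most $d\,(C_s\log^{qs}(2d)/K)^s$. The second fails with probability at most $C_sK^{-s}$, because $S_0$ is comparable to a polynomial. Both probabilities are at most $\Lambda^{-3}$ if the constant above is large enough. A union bound shows that (13) holds throughout with probability at least $1-1/\Lambda$. We work on this event.

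In a round of level $l$, we have $l\le k$ and $\|\hat A_j-A_j\|\le\lambda_{l,0}/4$. Also,
$$m_j(\lambda_{l,0})\le\tfrac43\operatorname{tr}A_j\le\Lambda,\qquad m_j(\lambda_{l,k^2})\ge\|\hat A_j\|>1=\Lambda\nu^{-k^2}.$$
Thus no counter exceeds $k^2$. Let $\lambda_j$ be the threshold used in round $j$, and put $m_j=m_j(\lambda_j)$. Then
$$\operatorname{rank}\Pi_j\le m_j/\lambda_j,\qquad \operatorname{tr}(\Pi_jA_j)\ge\tfrac34m_j .$$

**A bound on the removed eigenvalues.** Suppose $\lambda_j\ge\lambda_a$ for $a\le j\le b$. We claim that
$$\sum_{j=a}^bm_j\le\Gamma\,m_a(\lambda_a/\Gamma).\tag{14}$$
Apply Lemma 3.2, in coordinates where $M_a=I$, to
$$\Delta_j=M_j^{-1}-M_{j+1}^{-1}=\tfrac12M_j^{-1/2}\Pi_jM_j^{-1/2}.$$
The span $V$ of their ranges has dimension at most $\lambda_a^{-1}\sum_jm_j$. There are at most $\Lambda$ rounds, so we can choose $C_0$ to make the factor in that lemma at most $\Gamma/10$. Then
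$$\frac38\sum_jm_j\le\frac\Gamma{10}\operatorname{tr}(\Pi_VA_a)\le\frac\Gamma{10}\Big(m_a(\lambda_a/\Gamma)+\frac{5\lambda_a}{4\Gamma}\dim V\Big)\le\frac\Gamma{10}m_a(\lambda_a/\Gamma)+\frac18\sum_jm_j,$$
which proves (14).

**The number of rounds.** Consider a maximal run of consecutive rounds with levels at least $l$. Along this run, $i_l$ starts at $1$ and never decreases.

Let $a$ be its first round of level $l$ that uses the counter value $i$. Either $i=1$, or the counter was raised from $i-1$ in this round. In both cases $m_a(\lambda_a/\Gamma)\le\Lambda\nu^{1-i}$. All later thresholds in the run are at least $\lambda_a$. Every round of level $l$ with counter $i$ has $m_j>\Lambda\nu^{-i}$. By (14), there are at most $\Gamma\nu$ such rounds.

The run therefore contains at most $k^2\Gamma\nu$ rounds of level $l$. If $n_l$ is the greatest length of such a run, then $n_{k+1}=0$ and
$$n_l+1\le(k^2\Gamma\nu+1)(n_{l+1}+1).$$
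Hence $n_1+1\le(2k^2\Gamma)^k\nu^k\le K^2$, and the algorithm stops in Step 2 within its budget.

**Proof of (7).** Since $\lambda_j\ge1/K$, we have $\Pi_j\preceq K\hat A_j$. By (3), (4) and (13),
$$(M_{j+1}-M_j)[h]\le CK\big(K\psi_0(I)+S_0(h)\big).$$
Summing over at most $K^2$ rounds gives (7).

**Proof of (6).** Change variables so that the final $M$ is $I$. Then $\mathbb EY(\xi)\preceq2I$ for a standard Gaussian $\xi$, and (5) gives $\psi_0(I)\le4d$.

For a unit vector $v$, write $\xi=y+\omega v$, where $\omega\sim\mathcal N(0,1)$ is independent of $y$. By (5), and by (4) on the event $|\omega|\ge1$,
$$4\ge\sum_{t=1}^q\mathbb EH(t\xi)[v]=\sum_{t=1}^qt^{-2}\,\mathbb ES_{ty}(t\omega v)\ge C^{-1}\sum_{t=1}^q\mathbb ES_{ty}(v).$$
For the polynomial $P$, the function $t\mapsto S_{ty}(v)$ is a nonnegative polynomial of degree less than $q$. Lagrange interpolation bounds its value at $0$ by $C$ times the sum of its values at $1,\dots,q$. The same bound holds for $G$ by comparability. Thus $S_0(v)\le C$, and (4) extends this to $\|v\|\le1$. ∎

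## D Proofs of Lemmas 4.1, 4.2 and Theorem 4.3

### D.1 Proof of Lemma 4.1

Put $r_\eta=-B(x_\eta-x)/\eta$ and $E(\eta)=\|r\|_*^2-\|r_\eta\|_*^2$. Monotonicity of the normal cone gives
$$\langle r_\eta-r,x_\eta-x\rangle\ge S(x,x_\eta)+\tfrac1T\|x_\eta-x\|_B^2.$$
Equivalently,
$$E(\eta)\ge\|r-r_\eta\|_*^2+\frac2\eta S(x,x_\eta)+\frac{2\eta}T\|r_\eta\|_*^2.\tag{15}$$
Since $x_\eta-\hat x_\eta=\eta B^{-1}(r-r_\eta)$, every $\eta$ with $\eta E(\eta)\le\tau$ is admissible. This includes $\eta=1/(3T)$. Also $E(1)\ge2\tau$. Indeed, this follows from (15) if $\|r_1\|_*^2\ge T\tau$, and from $\|r\|_*^2>2T\tau$ otherwise.

The vector in (9) is the sum of $r'-r_\eta$ and $B(x'-x_\eta)/\eta$. By monotonicity, their $B^{-1}$-inner product is nonnegative. Hence (9) implies $\|r'-r_\eta\|_*\le\frac1{40}\sqrt{\tau/T}$, and so
$$\big|\|r'\|_*^2-\|r_\eta\|_*^2\big|\le\tau/8.$$
Accept any returned pair that has the required decrease. A rejected trial is of one of two observable kinds:

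- *Short:* (9) holds. Then $E(\eta)<5\tau/8$.
- *Long:* (9) fails. Then $\eta$ is not admissible, so $E(\eta)>\tau$.

If both endpoints are rejected, then $1/(3T)$ is short and $1$ is long. Bisect in $\log\eta$, keeping a short $\eta_-$ and a long $\eta_+>\eta_-$. After $O(\log T)$ rejections, $\eta_+/\eta_-\le1+1/(16T)$.

Write $a_\pm=\|r_{\eta_\pm}\|_*$. Monotonicity and the Cauchy–Schwarz inequality give $(a_+-a_-)(\eta_+a_+-\eta_-a_-)\le0$. Hence $a_+\ge a_-\eta_-/\eta_+$, and
$$E(\eta_+)\le E(\eta_-)+\frac{a_-^2}{8T}<\frac{5\tau}8+\frac{3\tau}8=\tau .$$
This is a contradiction, so some trial is accepted. ∎

### D.2 Proof of Lemma 4.2

We have $S(x,x^*)\le\langle g,x-x^*\rangle$. Substituting $g=r-\nabla\Phi(x)/T$ and expanding $\Phi$ at $x$ gives
$$TS(x,x^*)+\Phi(x)\le\Phi(x^*)+T\langle r,x-x^*\rangle-\tfrac12\|x-x^*\|_B^2\le\Phi(x^*)+\tfrac{T^2}2\|r\|_*^2\le2T^3\tau .$$
This proves the first claim. Since $\Phi\ge0$, it also gives $\|\nabla\Phi(x)\|_*^2\le2\Phi(x)\le4T^3\tau$.

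Step 1 thus changes $r$ by at most $2\alpha\sqrt{T\tau}$ in the old norm. In terms of the new norm and the new $\tau$,
$$\|r\|_*^2\le2T\tau\,\frac{(1+\sqrt2\alpha)^2}{(1-\alpha)^2}\le2T\tau(1+6\alpha)=2T\tau+\frac\tau2 .$$
Step 2 leaves $r$ unchanged and cannot increase its norm. By Lemma 4.1, Step 3 restores $\|r\|_*^2\le2T\tau$. ∎

### D.3 Proof of Theorem 4.3

**Parameters.** Put $\mathcal L=\log(e+\ell D^2/\varepsilon)$, and use Theorem 3.3 with exponent $\gamma_0=\gamma/10$. Set
$$T=\big\lceil C_2(d\mathcal L^{\gamma_0})^{1/(3-3\gamma_0)}\big\rceil,\qquad \Lambda=T^3\mathcal L,\qquad \theta=96C_1\kappa .$$
The constant $C_1\ge1$ is fixed in (16) and depends only on $q$ and $c$. We take $C_2=C_2(q,c,\gamma)$ so large that $Cd\theta\le T^3$, with $C\ge1$ from (6).

Start from the pair $(x_0,G(x_0))$, with
$$\tau=\ell D^2,\qquad \Phi(z)=\tfrac12T^3\ell\|z-x_0\|^2 .$$
Then (8) holds. Stop when $2T^2\tau\le\varepsilon$, which takes $O(T(\mathcal L+\log T))$ iterations. Every subroutine is cut off at its stated budget.

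For large $C_2$, there are at most $\Lambda/2$ calls to Round. We verify below that each call satisfies the hypothesis of Theorem 3.3 whenever the earlier calls succeeded. All calls therefore succeed with probability at least $1/2$. On that event, it suffices by Lemma 4.2 to maintain (8).

**The invariants.** We prove by induction that (8) holds between iterations, and that before every call to Round,
$$\psi_x(\tau B^{-1})+S(x,x^*)\le C_1T^2\tau.\tag{16}$$
Lemma 4.2 bounds the second term by $4T^2\tau$.

At the first call, $\tau B^{-1}\preceq2D^2I/d$. By (4), $S_{x_0}(h)\le C\ell D^2(1+\|h\|/D)^{q+1}$. The first term is therefore at most $C\tau$.

At a later call, let $x',\tau',\Sigma'$ be the values of $x,\tau,\tau B^{-1}$ just after the last coarse call. By (6),
$$\psi_{x'}(\Sigma')\le Cd\theta\tau'/T\le T^2\tau'.$$
At most $96T=4/\alpha$ iterations have passed, so $\tau'\le e^3\tau$ and $\tau B^{-1}\preceq e^4\Sigma'$. Lemmas 2.3 and 4.2 give $S(x,x')\le CT^2\tau$. By (3) and (5),
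$$\psi_x(\tau B^{-1})\le C\big(S(x,x')+\psi_{x'}(\Sigma')\big)\le CT^2\tau .$$
This proves (16) with $C_1$ independent of $T$ and $\theta$. It also verifies the hypothesis of Theorem 3.3 for both kinds of call.

Let $u_j=\Phi(x^*)/(T^3\tau)$ before iteration $j$, so that $u_0\le1/2$. Applying (7) with $h=x^*-x$, and then (16), gives
$$u_{j+1}\le\Big(1-\frac\alpha2\Big)u_j+\frac\alpha8+\frac1{192}\,\mathbf 1\{96T\text{ divides }j\}.$$
Thus $u_j\le\frac12+\frac1{192(1-e^{-2})}<1$, which is the second inequality in (8). The first follows from Lemma 4.2 once we provide a local solver.

**The local solver.** Use coordinates in which $B=I$, and let $\eta$ be admissible. If $\|z-x_\eta\|^2\le\tau$, then (3) and (6) give $S(x,z)\le C\theta\tau$. Applying (2) with $\|v\|^2=\|w\|^2=\tau$ gives
$$\|\nabla G(z)-\Omega(x)\|\le\bar\delta,\qquad \bar\delta=C\theta\ge1.$$
Thus, in the learned metric, the single skew matrix $\Omega=\Omega(x)$ is a $\bar\delta$-inexact Jacobian on this ball. The operator $G_0(z)=G(z)-\Omega z$ is monotone and $\bar\delta$-Lipschitz there.

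Starting from $z=\hat x_\eta$, iterate the affine subproblem
$$0\in G_0(z)+\Omega z^++\tfrac1T\nabla\Phi(z^+)+\tfrac1\eta(z^+-x)+\bar\delta^2(z^+-z)+N_{\mathcal X}(z^+).$$
Comparing this with the inclusion for $x_\eta$, we obtain
$$(1+\bar\delta^2)\|z^+-x_\eta\|\le\|\bar\delta^2(z-x_\eta)-G_0(z)+G_0(x_\eta)\|\le\sqrt{\bar\delta^4+\bar\delta^2}\,\|z-x_\eta\| .$$
The iterates stay in the ball, and their distance to $x_\eta$ contracts by $(1+\bar\delta^{-2})^{-1/2}$.

The subproblem also provides a normal vector at $z^+$, and hence a pair. For this pair, the vector in (9) equals $G_0(z^+)-G_0(z)-\bar\delta^2(z^+-z)$. Therefore (9) holds after $O(\bar\delta^2\log(\bar\delta T))$ steps.

**Total cost.** One iteration uses $O(\kappa+\theta^2\log(\theta T)\log T)=O(\Lambda^{3\gamma_0})$ calls and subproblems. The total is
$$O\big(T\mathcal L\Lambda^{4\gamma_0}\big)=O\big(d^{1/3+\gamma}\mathcal L^{1+\gamma}\big),$$
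with constants depending on $q$, $c$ and $\gamma$. ∎

## E Proof of Theorem 5.1

Put $\mathcal L=\log(T+\ell D^2/\varepsilon+1/\beta)$.

**The outer loop.** Run Algorithm 2 on $F$ without Step 2, keeping
$$\Phi(z)=\tfrac b2\|z-x_0\|^2,\qquad \tau=bD^2/T^3 .$$
Start from $b=T\ell$ and the pair $(x_0,F(x_0))$. Each iteration multiplies $b$ by $1-\alpha$. The second inequality in (8) always holds. The first holds initially and is preserved by Lemma 4.2. Hence
$$\mathrm{RES}(x)\le D\|g\|\le D\|r\|+\frac{bD^2}T\le\frac{3bD^2}T .$$
Stop as soon as $b\le T\varepsilon/(3D^2)$, which takes $O(T\mathcal L)$ iterations.

In every call to the local solver, $b\ge T\varepsilon/(6D^2)$. With $\rho=DT^{-3/2}$, the choice of $T$ gives
$$L_{p-1}\rho^{p-1}\le b/2,\qquad \delta\le b/2.\tag{17}$$

**Reduction to a nearly polynomial operator.** Given $\eta$, write $h=z-\hat x_\eta$ and $t=\|h\|/\rho$. Define
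$$F_\eta(z)=F(z)+\frac bT(z-x_0)+\frac b\eta(z-x),\qquad G(z)=F_\eta(z)+b(t-1)_+^{2p}\,h .$$
If $\eta$ is admissible, then $\|x_\eta-\hat x_\eta\|\le\rho$. In that case $x_\eta$ is the unique solution of the VI for the $b$-strongly monotone operator $G$.

Let $P$ be the Taylor polynomial of $F_\eta$ of degree $p-1$ at $\hat x_\eta$, plus $bt^{2p}h$. It has degree $2p+1$ and is used only in the analysis. By (17), the Jacobian of the Taylor remainder has norm at most $\frac b2t^{p-1}\le\frac b2(1+t^{2p})$. Since $\operatorname{sym}\nabla F_\eta\succeq bI$, we obtain
$$H_P\succeq\tfrac b2(1+t^{2p})I,\qquad H_G\succeq b\big(1+(t-1)_+^{2p}\big)I,\qquad \|\nabla G-\nabla P\|\le C_pb(1+t^{2p}).$$
Thus $G$ is $(2p+1,c_p)$-nearly polynomial for a constant $c_p$.

One oracle call for $F$ gives the value of $G$ and its Jacobian up to error $\delta\le b/2$. Since $H_G\succeq bI$, condition (1) holds. Moreover, $\|\hat x_\eta-x\|\le\sqrt3D/T\le D$. Hence $G$ has a scale at most $\ell+C_pbT^{3p}$.

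**The local solver.** The operator $F_\eta$ is Lipschitz on $\mathcal X$ with constant $\ell'=\ell+4Tb$. Apply Theorem 4.3 to $G$ with accuracy
$$\varepsilon'=\frac{b^3D^2}{(240T^2\ell')^2}.$$
Since $\ell/b\le6\ell D^2/\varepsilon$, this costs $O(d^{1/3+\gamma}\mathcal L^2)$. If $\eta$ is admissible, then with probability at least $1/2$ the output $z$ satisfies $b\|z-x_\eta\|^2\le\varepsilon'$.

Let $x'$ be the projection of $z-F_\eta(z)/\ell'$ onto $\mathcal X$. Then $\|x'-z\|\le3\|z-x_\eta\|$, and
$$w=F_\eta(x')-F_\eta(z)-\ell'(x'-z)\in F_\eta(x')+N_{\mathcal X}(x').$$
This inclusion defines a pair for $F$ whose vector in (9) is $w$. On success,
$$\|w\|_*\le\frac{6\ell'\|z-x_\eta\|}{\sqrt b}\le\frac{\sqrt b\,D}{40T^2}=\frac1{40}\sqrt{\tau/T}.$$

Repeat this procedure $O(\mathcal L)$ times independently, and keep the pair with the smallest $\|w\|$. The outer loop makes $O(T\mathcal L^2)$ calls to the local solver. By a union bound, all of them meet its specification with probability at least $1-\beta$. The total cost is $O(d^{1/3+\gamma}T\mathcal L^5)$. ∎

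## F Proof of Theorem 6.1

For orthonormal vectors $u_1,\dots,u_n$, put $y_0=n^{-1/2}$, $y_j=\langle u_j,x\rangle$, and
$$f(x)=\frac14\sum_{j=1}^n(y_{j-1}-y_j)^4,\qquad F=\nabla f .$$
The operator $F$ is monotone and cubic. For $\|x\|\le2$, every difference $y_{j-1}-y_j$ has absolute value at most $3$. Thus $\|\nabla F(x)\|\le3\cdot9\cdot4=108$. Also $\|F(0)\|\le1$, so $108$ is a scale. The point $x^*=n^{-1/2}\sum_ju_j$ lies in $\mathcal X$, and $f$ is homogeneous of degree four in $x-x^*$.

We may assume that the method queries $x_1,\dots,x_{n-1}$ and outputs $x_n$. Once $x_t$ is known, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and $u_1,\dots,u_{t-1}$. This is possible because $d\ge2n$.

At $x_t$ we have $y_j=0$ for all $j\ge t$. The terms of $f$ with $j>t$ therefore vanish there, together with their first three derivatives. The reply at $x_t$ depends only on $u_1,\dots,u_t$, so the construction is consistent.

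At the output, $y_n=0$. Jensen's inequality gives $f(x_n)\ge\frac n4(y_0/n)^4=n^{-5}/4$. For $z=(x_n+x^*)/2\in\mathcal X$, homogeneity yields
$$\mathrm{GAP}(x_n)\ge\langle F(z),x_n-z\rangle=\langle F(z),z-x^*\rangle=4f(z)=\frac{f(x_n)}4\ge\frac1{16n^5}.\qquad ∎$$
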